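# Optimal time constants for Kron-reduced undirected network systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—Kron reduction preserves the static behavior of a network but discards the storage of the eliminated nodes. We ask which time constants the $r$ retained nodes should receive in compensation, for a stable undirected network in which every retained node carries an input and an output. When the error is normalized on both sides by the dc gain, the squared $H^2$ error is convex in the reciprocal time constants, and the squared step-response error is convex in the time constants. Each has a unique minimizer in the nonnegative orthant. A multiplicative algorithm reaches the global minimum, up to $\varepsilon$ times the energy of the normalized original response, in $O(\varepsilon^{-1}\log 2r)$ iterations if that energy is known within a constant factor. This count does not depend on the size, conditioning, or stability margin of the original network. Without the normalization, the least $H^2$ error is NP-hard to attain within a factor $r^{1/2-\delta}$. Hardness holds even for uniformly diagonally dominant Kron matrices, for which a factor $O(\sqrt r)$ is attained in polynomial time.

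**Index Terms**—Computational complexity, convex optimization, Kron reduction, model reduction, network system

## I. INTRODUCTION

Thermal networks, RC circuits, and leaky consensus protocols are often too large for controller design, although only a few of their nodes are accessible. Such a network can be written as

$$
\dot x(t)=-Lx(t)+Bu(t),\qquad y(t)=B^\top x(t), \tag{1}
$$

where $L\in\mathbb R^{n\times n}$ is a positive definite loopy Laplacian and $B\in\mathbb R^{n\times r}$ selects the accessible nodes. Balanced truncation and interpolatory $H^2$ methods [2], [3] reduce (1) accurately, but their states are no longer nodes. Clustering [4] and Kron reduction [5] keep the network interpretation. The latter replaces $L$ by its Schur complement $K$ on the selected nodes, which is exact at dc but can be poor at other frequencies.

Sato [1] repairs such a model by shifting its state matrix by a multiple of the identity and retuning its input and output gains. That problem is nonconvex even in the shift alone, and its convergence analysis concerns stationary points. Moreover, the Lipschitz constant for the shift grows with $n$ and as the stability margin shrinks, so the gradient step is supplemented by random sampling.

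The experiment in [1] suggests what the repair is doing. It retains 5 of 20 nodes, and every product of an input gain and an output gain in its best model lies between 0.249 and 0.253. In effect, each retained node is given the storage of four original nodes. This leads us to the model

$$
M\dot x_r(t)=-Kx_r(t)+u(t),\qquad y_r(t)=x_r(t), \tag{2}
$$

with $M=\mathrm{diag}(m_1,\dots,m_r)$, and to the following question. *Which time constants $m_i$ are best for a Kron-reduced network, and can the globally best ones be computed?*

Earlier work either prescribes such parameters or optimizes them locally. Guyan [6] obtains a mass matrix by projection. Fornace and Lindsey [7] prove error bounds for a projective model and for an induced Markov chain on the retained nodes. For clustered networks, Cheng et al. [8] optimize the edge weights. The closest work is that of Sabbagh and Abou Jaoude [9], who also optimize nodal time scales. Both [8] and [9] use convex–concave iterations with local guarantees. Semidefinite relaxations are studied in [10], and interface-preserving $H^\infty$ coarsening heuristics in [11]. To our knowledge, neither an exact convex formulation nor a hardness result was known for the choice of $M$.

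We obtain four results for system (1).

(i) After normalization by the dc gain, the squared impulse-response and step-response errors are convex in $(1/m_i)$ and $(m_i)$, respectively. Each has a unique nonnegative minimizer (Theorem 1).

(ii) Both Hessians are bounded by the Hessian of a weighted entropy, with constant 1 for every network (Theorem 2).

(iii) A multiplicative algorithm with a fixed step converges to the global optimum of either normalized error. After $k$ iterations, the gap in squared error is $O(\log(2r)/k)$ times the energy of the normalized original response, given a constant-factor estimate of that energy (Theorem 3).

(iv) For the unnormalized $H^2$ error, an approximation factor $r^{1/2-\delta}$ is NP-hard. The same holds for the normalized impulse-response error if only some retained nodes carry ports (Theorem 4). For the unnormalized error and uniformly diagonally dominant $K$, the exponent $1/2$ is sharp (Theorem 5).

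Section II states the problems, and Section III proves convexity and smoothness. Section IV gives the algorithm, and Section V treats the unnormalized error. Section VI compares (2) with the models of [1] and [6], and Section VII concludes.

**Notation:** The Frobenius and spectral norms are $\|\cdot\|_F$ and $\|\cdot\|_2$, and $\kappa(\cdot)$ is the spectral condition number. We write $e_i$ for a standard basis vector and $\mathbf 1$ for a vector of ones. The $H^2$ norm is given by $\|G\|_{H^2}^2=\frac1{2\pi}\int_{\mathbb R}\|G(\mathrm i\omega)\|_F^2\,d\omega$. For a matrix or scalar $S\succeq0$, we put

$$
h_S(s):=S(sI+S)^{-1}.
$$

For scalars $a>0$ and $b\ge0$, Parseval's theorem gives

$$
\langle h_a,h_b\rangle_{H^2}=\frac{ab}{a+b},\qquad \|h_b\|_{H^2}^2=\frac b2. \tag{3}
$$

## II. PROBLEM SETTING

### A. Assumption

Throughout, $L$ is symmetric positive definite, and $B$ consists of $r$ distinct columns of $I_n$. The Kron matrix is

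$$
K:=(B^\top L^{-1}B)^{-1}.
$$

If $L$ is a loopy Laplacian, that is, it has nonpositive off-diagonal entries and nonnegative row sums, then so is $K$ [5]. Our positive results do not need this sign pattern. The transfer functions of (1) and (2) are

$$
G(s):=B^\top(sI+L)^{-1}B,\qquad G_m(s):=(sM+K)^{-1}.
$$

For every $m\in(0,\infty)^r$, model (2) is stable, has the Kron-reduced graph and edge weights, and satisfies $G_m(0)=G(0)$.

### B. Optimization problems

We consider three errors:

$$
\begin{aligned}
\mathcal E_0(m)&:=\|G-G_m\|_{H^2},\\
\mathcal E_1(m)&:=\|K^{1/2}(G-G_m)K^{1/2}\|_{H^2},\\
\mathcal E_{-1}(m)&:=\|s^{-1}K^{1/2}(G-G_m)K^{1/2}\|_{H^2}.
\end{aligned}
$$

The first is the error used in [1]. The other two are the $L^2$ errors of the impulse and step responses in port coordinates that make the dc gain the identity. The corresponding energies of the original response are

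$$
\nu_1:=\|K^{1/2}GK^{1/2}\|_{H^2}^2,\qquad 
\nu_{-1}:=\|s^{-1}K^{1/2}(G-G(0))K^{1/2}\|_{H^2}^2.
$$

**Problem 1:** Given $\sigma\in\{1,-1\}$, minimize $\mathcal E_\sigma(m)$ over $m\in(0,\infty)^r$.

**Problem 2:** Minimize $\mathcal E_0(m)$ over $m\in(0,\infty)^r$.

The infimum in Problem 1 might be approached only as some $m_i$ tend to $0$ or $\infty$. We therefore analyze it on a closed orthant. Every iterate of our algorithm is nevertheless a model (2) with finite positive time constants.

## III. THEORETICAL ANALYSIS

Fix $\sigma\in\{1,-1\}$ and write $\nu:=\nu_\sigma$. Both versions of Problem 1 are treated through the variables $w_i:=m_i^{-\sigma}$. Define

$$
\Lambda:=L^\sigma,\qquad V:=L^{-1/2}BK^{1/2},\qquad a_i:=K^{\sigma/2}e_i,\qquad c_i:=\|a_i\|_2^2=(K^\sigma)_{ii}.
$$

The definition of $K$ gives $V^\top V=I_r$. For $w\in[0,\infty)^r$, put

$$
Q(w):=\sum_{i=1}^r w_ia_ia_i^\top,\qquad J(w):=\|V^\top h_\Lambda V-h_{Q(w)}\|_{H^2}^2.
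$$

Let $\Lambda=\sum_{j=1}^n\lambda_j\phi_j\phi_j^\top$ be an orthonormal eigendecomposition, and set

$$
v_j:=V^\top\phi_j,\qquad R_j:=(\lambda_jI+Q(w))^{-1}.
$$

### A. Convexity and uniqueness

**Lemma 1:** We have $\mathcal E_\sigma(m)^2=J(w)$, $J(0)=\nu$, and $\|h_{Q(w)}\|_{H^2}^2=c^\top w/2$. Moreover,

$$
J(w)=\nu+\frac12c^\top w-2\sum_{j=1}^n\left(\lambda_j\|v_j\|_2^2-\lambda_j^2v_j^\top R_jv_j\right). \tag{4}
$$

**Proof:** With $S:=K^{1/2}M^{-1}K^{1/2}$, substitution gives

$$
K^{1/2}GK^{1/2}=V^\top h_LV,\qquad K^{1/2}G_mK^{1/2}=h_S.
$$

Since $Q(w)=S^\sigma$, the first two claims follow for $\sigma=1$.

For $\sigma=-1$, we use the map $F(s)\mapsto s^{-1}F(1/s)$, which preserves the $L^2$ norm on the imaginary axis. Because $h_S(1/s)=I-h_{S^{-1}}(s)$ and $V^\top V=I$, it sends

$$
s^{-1}(V^\top h_LV-h_S)\quad\text{to}\quad h_{S^{-1}}-V^\top h_{L^{-1}}V.
$$

It also sends $s^{-1}(V^\top h_LV-I)$ to $-V^\top h_{L^{-1}}V$. This proves the first two claims for $\sigma=-1$.

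Diagonalizing $Q=Q(w)$ and applying (3) gives $\|h_Q\|_{H^2}^2=\mathrm{tr}(Q)/2=c^\top w/2$. Since $V^\top h_\Lambda V=\sum_jh_{\lambda_j}v_jv_j^\top$, it also gives

$$
\langle V^\top h_\Lambda V,h_Q\rangle_{H^2}=\sum_jv_j^\top\lambda_jQR_jv_j.
$$

The identity $\lambda_jQR_j=\lambda_jI-\lambda_j^2R_j$ now yields (4). $\square$

The normalization thus makes the squared norm of the reduced model linear in $w$. The cross term consists of the parallel sums of $\lambda_jI$ and $Q$, whose concavity is classical [12]. Functions like (4) also arise in optimal experimental design, where multiplicative algorithms are well established [13]. Convexity in capacitances was used for a different purpose, the design of a dominant time constant, in [14].

Define

$$
\xi_j:=2\lambda_jR_jv_j,\qquad X:=\sum_j\phi_j\xi_j^\top,\qquad \rho_i(w):=\frac{\|Xa_i\|_2^2}{c_i}.
$$

Then $X$ is the unique solution of

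$$
\Lambda X+XQ(w)=2\Lambda V. \tag{5}
$$

**Lemma 2:** Let $w\in[0,\infty)^r$, $p\in\mathbb R^r$, and $\Delta:=\sum_ip_ia_ia_i^\top$. Then

$$
\frac{\partial J}{\partial w_i}(w)=\frac{c_i}2\bigl(1-\rho_i(w)\bigr), \tag{6}
$$

$$
p^\top\nabla^2J(w)p=\sum_j\xi_j^\top\Delta R_j\Delta\xi_j. \tag{7}
$$

**Proof:** The right-hand side of (4) is smooth near the closed orthant. Along $w+tp$, the first and second derivatives of $R_j$ are $-R_j\Delta R_j$ and $2R_j\Delta R_j\Delta R_j$. Substitute these into (4) and use $\|Xa_i\|_2^2=\sum_j(a_i^\top\xi_j)^2$. $\square$

**Theorem 1:** The function $J$ is convex on $[0,\infty)^r$ and has a unique minimizer $w^*$ there. It is characterized by

$$
\rho_i(w^*)\le1\ \text{ for all } i,\qquad \rho_i(w^*)=1\ \text{ if } w_i^*>0. \tag{8}
$$

Moreover, $J(w^*)=\inf_m\mathcal E_\sigma(m)^2$ and $c^\top w^*\le8\nu$.

**Proof:** Convexity follows from (7) and $R_j\succ0$. By the triangle inequality,

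$$
\sqrt{J(w)}\ge\sqrt{c^\top w/2}-\sqrt\nu.
$$

Hence the sublevel sets are compact and a minimizer $w^*$ exists. Since $J(w^*)\le J(0)=\nu$, the same inequality gives $c^\top w^*\le8\nu$. By (6), conditions (8) are the optimality conditions. Continuity identifies $J(w^*)$ with the infimum.

Suppose that two minimizers differ by $p$, with $p_i\ne0$ for some $i$. Then $J$ is constant on the segment joining them. At its midpoint $w$, (7) gives $\Delta\xi_j=0$ for every $j$. Because $a_1,\dots,a_r$ are linearly independent, $a_i^\top\xi_j=0$ for every $j$, so $\rho_i(w)=0$. However, $w$ is a minimizer with $w_i>0$, which contradicts (8). $\square$

### B. A smoothness constant independent of the network

We measure the curvature of $J$ against the entropy $\sum_ic_i(w_i\ln w_i-w_i)$, whose Hessian is $\mathrm{diag}(c_i/w_i)$.

**Theorem 2:** For every $w\in(0,\infty)^r$,

$$
\nabla^2J(w)\preceq\mathrm{diag}(c_1/w_1,\dots,c_r/w_r). \tag{9}
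$$

**Proof:** Write $Q=Q(w)\succ0$. From (7) and $R_j\preceq\lambda_j^{-1}I$,

$$
p^\top\nabla^2J(w)p\le\|\Lambda^{-1/2}X\Delta\|_F^2
\le\|\Lambda^{-1/2}XQ^{1/2}\|_2^2\;\mathrm{tr}(\Delta Q^{-1}\Delta). \tag{10}
$$

The first factor is at most 1. This is a form of the matrix arithmetic–geometric mean inequality [15], and we include its short proof. By (5),

$$
\Lambda^{-1/2}XQ^{1/2}=2\int_0^\infty\Lambda^{1/2}e^{-\Lambda t}\,V\,e^{-Qt}Q^{1/2}\,dt.
$$

For any $S\succ0$ and any unit vector $y$, we have $\int_0^\infty\|S^{1/2}e^{-St}y\|_2^2\,dt=1/2$. Since $\|V\|_2=1$, the Cauchy–Schwarz inequality gives $|y^\top\Lambda^{-1/2}XQ^{1/2}y'|\le1$ for all unit vectors $y,y'$.

For the second factor,

$$
\Delta Q^{-1}\Delta=K^{\sigma/2}\,\mathrm{diag}(p_i^2/w_i)\,K^{\sigma/2},
$$

which has trace $\sum_ic_ip_i^2/w_i$. Thus (10) implies (9). $\square$

The constant 1 in (9) cannot be lowered below $16/27$. Indeed, for $n=r=1$ and $L=1$, we have $wJ''(w)=4w/(1+w)^3$, which equals $16/27$ at $w=1/2$.

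The analysis of $J$ used only $V^\top V=I$ and the positive definiteness of $\Lambda$ and $K$. It therefore also covers clustering, if the whole state is actuated and observed in the energy norm. Let $\Pi\in\mathbb R^{n\times r}$ have full column rank, and take $K=\Pi^\top L\Pi$, $V=L^{1/2}\Pi K^{-1/2}$, and $\sigma=1$. Then

$$
L^{1/2}\left[(sI+L)^{-1}-\Pi(sM+K)^{-1}\Pi^\top\right]L^{1/2}=h_L-Vh_{Q(w)}V^\top,
$$

whose squared $H^2$ norm differs from $J(w)$ by a constant.

## IV. PROPOSED ALGORITHM AND ITS PROPERTIES

### A. Proposed algorithm

Theorem 2 permits an exponentiated gradient step of unit length:

$$
w_i^{k+1}=w_i^k\exp\left(\frac{\rho_i(w^k)-1}2\right). \tag{11}
$$

Algorithm 1 performs this step without forming $L^{1/2}$.

---

**Algorithm 1** Multiplicative update of the time constants.

**Input:** $L$, $B$, $\sigma\in\{1,-1\}$, and a number $\nu_0\in(0,\nu_\sigma]$.

1. Compute $K$ and $c_i=(K^\sigma)_{ii}$. Set $m_i^0:=\bigl(rc_i/(8\nu_0)\bigr)^\sigma$.
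2. For $k=0,1,2,\dots$:
   - With $M=\mathrm{diag}(m^k)$, find $Z=(z_1,\dots,z_r)\in\mathbb R^{n\times r}$ satisfying
   $$LZ+ZM^{-1}K=2BK. \tag{12}$$
   - If $\sigma=1$, set $\rho_i:=z_i^\top Lz_i/c_i$. If $\sigma=-1$, set $\rho_i:=z_i^\top L^{-1}z_i/\bigl(c_i(m_i^k)^2\bigr)$.
   - Set $m_i^{k+1}:=m_i^k\exp\bigl(\sigma(1-\rho_i)/2\bigr)$.

---

To identify this with (11), note that (12) makes

$$
X=L^{1/2}ZK^{-1/2}\quad(\sigma=1),\qquad X=L^{-1/2}ZM^{-1}K^{1/2}\quad(\sigma=-1)
$$

a solution of (5). Hence $Xa_i$ equals $L^{1/2}z_i$ or $L^{-1/2}z_i/m_i^k$, respectively, and $\rho_i=\rho_i(w^k)$.

The matrix $M^{-1}K$ is diagonalizable with positive eigenvalues $q_1,\dots,q_r$. Thus (12) splits into $r$ positive definite systems with matrices $L+q_iI$, which are sparse if $L$ is. For $\sigma=-1$, another $r$ solves with $L$ are needed.

### B. Convergence to the global optimum

We follow the standard argument for relatively smooth convex functions [16], [17]. With $0\ln0=0$, let

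$$
D(p,w):=\sum_ic_i\left(p_i\ln\frac{p_i}{w_i}-p_i+w_i\right)\ge0.
$$

**Lemma 3:** For every $p\in[0,\infty)^r$, the iterates (11) satisfy

$$
J(w^{k+1})\le J(p)+D(p,w^k)-D(p,w^{k+1}). \tag{13}
$$

**Proof:** Write $w=w^k$, $w^+=w^{k+1}$, and $g=\nabla J(w)$. By Theorem 2, $\sum_ic_i(w_i\ln w_i-w_i)-J(w)$ is convex on the open orthant. Therefore

$$
J(w^+)\le J(w)+g^\top(w^+-w)+D(w^+,w)\le J(p)+g^\top(w^+-p)+D(w^+,w),
$$

where the second inequality uses the convexity of $J$. By (6) and (11), $g_i=c_i\ln(w_i/w_i^+)$. Substituting this gives

$$
g^\top(w^+-p)+D(w^+,w)=D(p,w)-D(p,w^+).\qquad\square
$$

**Theorem 3:** In exact arithmetic, the errors $\mathcal E_\sigma(m^k)$ of Algorithm 1 are nonincreasing, and $w^k\to w^*$. For every $k\ge1$,

$$
\mathcal E_\sigma(m^k)^2-\inf_m\mathcal E_\sigma(m)^2\le\frac{8\nu_\sigma}{k}\left(1+\ln\frac{r\nu_\sigma}{\nu_0}\right). \tag{14}
$$

**Proof:** Taking $p=w^k$ in (13) proves monotonicity. Taking $p=w^*$ and summing then gives

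$$
k\bigl(J(w^k)-J(w^*)\bigr)\le D(w^*,w^0).
$$

We have $c_iw_i^0=8\nu_0/r$, and Theorem 1 gives $c_iw_i^*\le c^\top w^*\le8\nu$. Hence $w_i^*/w_i^0\le r\nu/\nu_0$, and

$$
D(w^*,w^0)\le8\nu\ln(r\nu/\nu_0)+8\nu_0.
$$

This proves (14). The iterates remain in a compact sublevel set, and each limit point minimizes $J$. By uniqueness, $w^k\to w^*$. $\square$

The energy $\nu$ can be computed from one Lyapunov equation, but a crude estimate suffices. By (3),

$$
\nu=\sum_{j,l}(v_j^\top v_l)^2\frac{\lambda_j\lambda_l}{\lambda_j+\lambda_l},\qquad\text{where }\sum_{j,l}(v_j^\top v_l)^2=r.
$$

Thus $\nu_0=r\lambda_{\min}(\Lambda)/2$ is admissible, and it makes the logarithm in (14) at most $\ln(r\kappa(L))$.

Since $\lambda_{\min}(K)\mathcal E_0\le\mathcal E_1\le\lambda_{\max}(K)\mathcal E_0$, the iterates for $\sigma=1$ also satisfy

$$
\limsup_{k\to\infty}\mathcal E_0(m^k)\le\kappa(K)\inf_m\mathcal E_0(m). \tag{15}
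$$

The next section shows that, unless P = NP, no polynomial-time method replaces $\kappa(K)$ in (15) by a constant.

## V. COMPLEXITY WITHOUT THE NORMALIZATION

An *algorithm with factor $\gamma$* for Problem 2 takes $B$ and a rational $L$, and returns a rational $\hat m$ with $\mathcal E_0(\hat m)\le\gamma\inf_m\mathcal E_0(m)$. We measure diagonal dominance by

$$
\theta(K):=\max_i\frac{\sum_{j\ne i}|K_{ij}|}{K_{ii}}.
$$

All constants hidden in $O(\cdot)$ in this section are absolute.

### A. Construction

We reduce from the following problem, which is NP-complete [18]. Given $d$ three-element subsets $T$ of $\{1,\dots,d\}$, with each element in exactly three of them, decide whether some of these triples partition $\{1,\dots,d\}$. Such a partition is called an exact cover.

Form $\Gamma\in\{0,1\}^{d\times7d}$ with seven columns for each triple $T$: its indicator vector $\mathbf 1_T$, and two copies of the indicator vector of each of its three pairs. The row sums of $\Gamma$ are 15 and its column sums are at most 3, so $\|\Gamma\|_2^2\le45$. For an integer $N\ge2$, define

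$$
P:=\frac1{16}\,\Gamma\otimes\frac{\mathbf 1_N}{\sqrt N},\qquad 
K:=\begin{pmatrix}I_{Nd}&-\sqrt NP\\-\sqrt NP^\top&NI_{7d}\end{pmatrix},
$$

where $\mathbf 1_N\in\mathbb R^N$ is the vector of ones. We call the first $Nd$ nodes *element nodes* and the last $7d$ nodes *switches*. Thus $r=(N+7)d$.

The off-diagonal entries of $K$ are $0$ or $-1/16$, and $K$ is a loopy Laplacian with $\theta(K)=15/16$. Since $\|P\|_2\le1/2$, the matrix $K$ lies between $\frac12$ and $\frac32$ times $\mathrm{diag}(I,NI)$. Hence $\kappa(K)\le3N\le r$.

To obtain $L$, attach $2N^2$ new leaves to each switch, each by an edge of weight $1/N$. Retain all nodes except the leaves. Then $L$ is a positive definite loopy Laplacian with Kron matrix $K$. Eliminating the leaves from $sI+L$ makes the diagonal entry of each switch $N/f(s)$, where

$$
f(s):=\frac{N}{s+3N-2Nh_{1/N}(s)}.
$$

For $\mathrm{Re}\,s\ge0$, we have

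$$
|f|\le1,\qquad f-\tfrac13h_{3N}=\tfrac23f\,h_{3N}\,h_{1/N}. \tag{16}
$$

By block inversion, both $G$ and $G_m$ have the form

$$
\begin{pmatrix}H&N^{-1/2}HPF\\N^{-1/2}FP^\top H&N^{-1}(F+FP^\top HPF)\end{pmatrix},\qquad H=(Y-PFP^\top)^{-1}, \tag{17}
$$

with diagonal $Y$ and $F$. For $G$, we have $Y=(s+1)I$ and $F=fI$. For $G_m$, the entries of $Y$ are $sm_i+1$ over the element nodes $i$, and $F=F_m:=\mathrm{diag}(h_{N/m_\ell})$ over the switches $\ell$. From now on, $H$ and $H_m$ denote the upper-left blocks of $G$ and $G_m$.

### B. Hardness of approximation

**Lemma 4:** There is an absolute constant $C_0$ with the following property. If an exact cover exists, then $\mathcal E_0(m)\le C_0\sqrt{d/N}$ for some $m\in(0,\infty)^r$.

**Proof:** For a triple in the cover, select its column $\mathbf 1_T$. For every other triple, select one copy of each of its pairs. Let $\zeta\in\{0,1\}^{7d}$ indicate the selected columns.

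The outer products of the three pairs in $T$ sum to $\mathbf 1_T\mathbf 1_T^\top+\mathrm{diag}(\mathbf 1_T)$. Each element lies in three triples, two of which are outside the cover. Therefore

$$
\Gamma\,\mathrm{diag}(\zeta)\,\Gamma^\top=\sum_T\mathbf 1_T\mathbf 1_T^\top+2I=\tfrac13\Gamma\Gamma^\top. \tag{18}
$$

Assign the time constant $1$ to element nodes, $1/3$ to selected switches, and $N^2$ to the other switches. Then $F_m=h_{3N}\,\mathrm{diag}(\zeta)+h_{1/N}\,\mathrm{diag}(\mathbf 1-\zeta)$.

On the imaginary axis, both models have $Y=(s+1)I$ and $\|F\|_2\le1$. Thus $\|H\|_2$ and $\|H_m\|_2$ are at most $4/(3|s+1|)$. The resolvent identity and (18) give

$$
H-H_m=HP\left[(f-\tfrac13h_{3N})I-h_{1/N}\,\mathrm{diag}(\mathbf 1-\zeta)\right]P^\top H_m.
$$

By (16), this matrix has spectral norm $O(|h_{1/N}|)$. Its rank is at most $d$, so (3) gives $\|H-H_m\|_{H^2}^2=O(d/N)$.

We bound the other blocks of (17) separately for each model. An off-diagonal block has rank at most $d$ and spectral norm $O(N^{-1/2}/|s+1|)$. The lower-right block has size $7d$ and, using (16) for $G$, spectral norm $O\bigl(N^{-1}(|h_{3N}|+|h_{1/N}|)\bigr)$. By (3), each of these blocks has squared $H^2$ norm $O(d/N)$. $\square$

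Write $m_T$ for the time constant of the switch with column $\mathbf 1_T$.

**Lemma 5:** There are absolute constants $\eta_0>0$ and $N_0\ge2$ with the following property. If $N\ge N_0$ and $m\in(0,\infty)^r$ satisfies $\|H-H_m\|_{H^2}\le\eta_0$, then the triples with $m_T<N$ form an exact cover.

**Proof:** Let $\eta:=\|H-H_m\|_{H^2}\le1/6$ and $s\in\{1,2\}$. The Cauchy–Schwarz inequality for the Laplace integral gives $\|H(s)-H_m(s)\|_F\le\eta/\sqrt{2s}\le\eta$. Both matrices are real symmetric, and $H(s)\succeq I/3$. Hence $H_m(s)\succeq I/6$ and

$$
\|H(s)^{-1}-H_m(s)^{-1}\|_F\le18\eta.
$$

Put $\Theta:=\Gamma(F_m(s)-f(s)I)\Gamma^\top$. By (17), $H(s)^{-1}-H_m(s)^{-1}$ is a diagonal matrix plus $\Theta\otimes\mathbf 1_N\mathbf 1_N^\top/(256N)$. Each entry $\Theta_{ab}/(256N)$ occupies at least $N(N-1)\ge N^2/2$ off-diagonal positions. Therefore $\|\Theta\|_F=O(\eta)$, whatever the time constants of the element nodes are.

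Fix an element $a$ and consider the linear functional $S\mapsto\sum_{b\ne a}S_{ab}-S_{aa}$. On the outer product of a column of $\Gamma$ with itself, it equals 1 if the column is a triple containing $a$, and 0 otherwise. Row $a$ of $\Theta$ has at most seven nonzero entries. With $f_T:=h_{N/m_T}$, it follows that

$$
\sum_{T\ni a}f_T(s)-3f(s)=O(\eta).
$$

Also, $1/f(s)=3+O(1/N)$. We can therefore choose $\eta_0$ and $N_0$ so that

$$
\Bigl|\sum_{T\ni a}f_T(s)-1\Bigr|\le\tau:=\frac1{26}\qquad\text{for all }a\text{ and }s\in\{1,2\}. \tag{19}
$$

Let $q=N/m_T$ and $b_T:=f_T(1)=q/(1+q)$. Then

$$
f_T(1)-f_T(2)=\frac{q}{(1+q)(2+q)}\ge\frac12b_T(1-b_T).
$$

By (19), these nonnegative differences sum to at most $2\tau$ over $T\ni a$. Thus $b_T(1-b_T)\le4\tau$, and each $b_T$ lies within $8\tau$ of $\{0,1\}$. After rounding, the three values with $T\ni a$ sum to an integer within $25\tau<1$ of 1. So exactly one of them rounds to 1. Finally, $b_T$ rounds to 1 exactly when $m_T<N$. $\square$

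**Theorem 4:** Fix $\delta\in(0,1/2)$. Unless P = NP, Problem 2 has no polynomial-time algorithm with factor $r^{1/2-\delta}$ or $\kappa(K)^{1/2-\delta}$, even for loopy Laplacians $L$ with $\theta(K)=15/16$.

The same holds for minimizing

$$
\|H(0)^{-1/2}(H-H_m)H(0)^{-1/2}\|_{H^2}, \tag{20}
$$

where $H$ and $H_m$ are the principal submatrices of $G$ and $G_m$ on a prescribed subset of the retained nodes.

**Proof:** Since $\kappa(K)\le r$ in the construction, it suffices to treat the factor $r^{1/2-\delta}$. Choose an integer $N\ge\max\{N_0,(4C_0d/\eta_0)^{1/\delta}\}$ that is polynomially bounded in $d$. Then $L$ can be built in polynomial time.

Suppose that an exact cover exists. By Lemma 4 and $N\le r\le8Nd$, an algorithm with this factor returns $\hat m$ with

$$
\|H-H_{\hat m}\|_{H^2}\le r^{1/2-\delta}C_0\sqrt{d/N}\le\sqrt8\,C_0\,d\,N^{-\delta}\le\tfrac34\eta_0.
$$

By Lemma 5, the triples with $\hat m_T<N$ form an exact cover. Checking whether they do therefore decides the instance.

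For (20), prescribe the element nodes. The eigenvalues of $H(0)^{-1}=I-PP^\top$ lie in $[3/4,1]$, so (20) lies between $\frac34\|H-H_m\|_{H^2}$ and $\|H-H_m\|_{H^2}$. The same calculation gives $\|H-H_{\hat m}\|_{H^2}\le\eta_0$, and Lemma 5 applies again. $\square$

### C. A matching upper bound

**Theorem 5:** On instances with $\theta:=\theta(K)<1$, Problem 2 has a polynomial-time algorithm with factor $2\sqrt r\,(1+\theta)/(1-\theta)$.

**Proof:** Let $G_i$ be the $i$th row of $G$. For $t>0$, define

$$
\Psi_i(s;t):=G_i(s)+\frac{\sum_{j\ne i}K_{ij}G_j(s)-e_i^\top}{st+K_{ii}},\qquad \psi_i(t):=\|\Psi_i(\cdot\,;t)\|_{H^2}.
$$

Let $W_i$ be the rows of $W:=G-G_m$, and put $\beta(m):=\max_i\|W_i\|_{H^2}$. The identity $(sM+K)G-I=(sM+K)W$ gives

$$
\Psi_i(s;m_i)=W_i+\sum_{j\ne i}\frac{K_{ij}}{sm_i+K_{ii}}W_j.
$$

On the imaginary axis, $|sm_i+K_{ii}|\ge K_{ii}$. Hence

$$
(1-\theta)\beta(m)\le\max_i\psi_i(m_i)\le(1+\theta)\beta(m).
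$$

Choose each $\hat m_i$ so that $\psi_i(\hat m_i)\le2\inf_t\psi_i(t)$. Since $\beta\le\mathcal E_0\le\sqrt r\,\beta$, every $m$ satisfies

$$
\mathcal E_0(\hat m)\le\frac{2\sqrt r}{1-\theta}\max_i\psi_i(m_i)\le2\sqrt r\,\frac{1+\theta}{1-\theta}\,\mathcal E_0(m).
$$

It remains to compute $\hat m_i$. The row $\Psi_i$ has a realization of order $n+1$ whose matrices are affine in $1/t$. Cramer's rule for its Lyapunov equation expresses $\psi_i^2$ as a rational function of $t$, computable in polynomial time.

Because $s\Psi_i\to(1-1/t)e_i^\top$ as $s\to\infty$, this function can vanish only at $t=1$. If it does, take $\hat m_i=1$. Otherwise its infimum is positive, since Fatou's lemma shows that its limits at $0$ and $\infty$ are positive or infinite. The infimum is then one of these limits or a critical value, so it is a positive algebraic number of polynomial degree and bit size. Univariate root isolation gives a suitable rational $\hat m_i$ in polynomial time. $\square$

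On the class $\theta(K)\le15/16$, the factor $62\sqrt r$ is therefore attainable, whereas $r^{1/2-\delta}$ is NP-hard.

## VI. ILLUSTRATIVE EXAMPLE

The family (2) and the family in [1] are not nested. The following analytic example shows that time constants can remove an error that a common shift cannot.

Take $r\ge2$ retained nodes with no edges between them. Give node $k$ a self-loop of weight 1, $k-1$ leaves attached with weight $N$, and $N$ leaves attached with weight $N^{-2}$. Then $K=I$, so $\mathcal E_0=\mathcal E_1$ and Algorithm 1 minimizes the ordinary $H^2$ error. The matrix $G$ is diagonal, with

$$
G_{kk}(s)=\left(1+s+(k-1)\frac{Ns}{s+N}+\frac{N^{-1}s}{s+N^{-2}}\right)^{-1}.
$$

At $s=\mathrm i\omega$, the last two terms have nonnegative real parts and imaginary parts with the sign of $\omega$. Thus $|G_{kk}|\le1/|1+s|$. As $N\to\infty$, dominated convergence gives

$$
G\to G^\infty:=\mathrm{diag}\left(\frac1{ks+1}\right)\ \text{in }H^2,\qquad \|G^\infty\|_{H^2}^2=\sum_{k=1}^r\frac1{2k}\ge\frac{\ln r}2.
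$$

We compare three reduced models in this limit.

(i) *Optimal time constants.* The choice $m_k=k$ reproduces $G^\infty$, so the optimal relative error tends to 0.

(ii) *Shift and gains* [1]. Every model obtained from the Kron state matrix $-I$ has transfer function $C_rB_r/(s+q)$ with $q>0$. The projection of $G^\infty$ onto all matrix multiples of $1/(s+q)$ has squared norm

$$
2q\|G^\infty(q)\|_F^2=\sum_{k=1}^r\frac{2q}{(kq+1)^2}\le2\int_0^\infty\frac{dt}{(t+1)^2}=2.
$$

Hence the limiting squared relative error is at least $1-4/\ln r$, even with a globally optimal shift and unconstrained $B_r$ and $C_r$.

(iii) *Guyan's mass matrix* [6]. This is $\Pi^\top\Pi$ with $\Pi=L^{-1}BK$, which here equals $\mathrm{diag}(k+N)$. The reduced transfer function tends to zero in $H^2$, so the relative error tends to 1.

## VII. CONCLUSION

For stable undirected networks with a port at every retained node, the time constants of a Kron-reduced model can be optimized globally once the error is normalized by the dc gain. The impulse-response and step-response problems are both convex, and one multiplicative algorithm solves them with a step that does not depend on the network. For the impulse response, dropping either the normalization or some of the ports makes the problem NP-hard to approximate within $r^{1/2-\delta}$.

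Two questions remain open for the unnormalized error. We do not know whether a factor $O(\sqrt r)$ is attainable without uniform diagonal dominance. We also do not know the best exponent of $\kappa(K)$, for which Theorem 4 and (15) leave a gap between $1/2$ and $1$.
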